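# Minimal Noninteger Set-Partitioning Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when a system of set-partitioning equations, or a system obtained from it by deleting and contracting variables, has a noninteger vertex. The minimal such systems are joins of points, lines and certain square matrices with constant row and column sum $r$, whose inverse takes only two values in each column. Each row of such a matrix has a parameter $q$, $1\le q\le r-1$. The theorems of Lehman, of Lovász and Padberg, and of Sebő concern the extremes $q=1$ and $q=r-1$, and their tight rows are covered by the same proof. Between the extremes there are new obstructions: all circulants with $r$ consecutive ones and order $n\geq r+2$ prime to $r$ are minimal noninteger, and so are the hyperplanes of every binary projective space of dimension at least two. We do not obtain an explicit list in general. We do prove that the irreducible obstructions with $r\le 4$ are of the classical types, and that those with $2r+1$ variables are the odd antiholes and the binary projective spaces.

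## 1 Introduction

Let $\mathcal A$ be a family of distinct subsets of an $n$-element set $V$. We identify sets with their incidence vectors, and $\mathcal A$ with the 0–1 matrix whose rows are its members. Our subject is the *set-partitioning polyhedron*
$$P(\mathcal A)=\{x\in\mathbb R^V: x\ge 0,\ x(A)=1\text{ for all }A\in\mathcal A\},$$
where $x(A)=\sum_{v\in A}x_v$. It is *integer* if all its vertices are integer; in particular the empty polyhedron is integer. We write $\underline 1$ for the all-one vector, $e_v$ for a unit vector, and $x^v$ for $x$ without its coordinate $v$. For polyhedra and totally unimodular matrices see Schrijver [14].

For inequalities, the minimal causes of nonintegrality are well understood. Lovász [11] and Padberg [13] described them for packing constraints, and Lehman [10] for covering constraints (see also Seymour [16]). Sebő [15] allowed both types together and found one further case, an odd circuit whose edges are of both types. Related unifications and extensions are due to Gasparyan [7], to Gasparyan, Preissmann and Sebő [8], and to Király and Pap [9].

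The main structure theorem of [15] is stated for *simple* systems, in which no row is an equation. The restriction matters for the proof. One relaxes a tight inequality, walks along an edge to a neighbour of the fractional vertex, and proves that this neighbour is integer. These neighbours are the rows of the second matrix in the well-known matrix equations. An equation cannot be relaxed in this way, and a fractional vertex determined by equations has no neighbours at all.

We therefore ask: *what are the minimal noninteger systems if all the constraints are equations?* In other words, how much of the classical structure depends on the directions of the inequalities? It turns out that the second matrix exists even when there are no neighbours, and that the directions only select two extreme values of a parameter.

For disjoint $I,K\subseteq V$, the *minor* obtained by *deleting* $I$ and *contracting* $K$ is the family
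$$\mathcal A\setminus I/K=\{A\setminus I: A\in\mathcal A,\ A\cap K=\emptyset\}$$
on $V\setminus(I\cup K)$. Deletion sets variables to zero, so it amounts to taking a face. Contraction removes variables together with the equations containing them. These are the usual operations for covering constraints, except that a member containing another one is not discarded. We write $\mathcal A-v$ for $\mathcal A/\{v\}$, the family of members avoiding $v$.

We call $\mathcal A$ *fully integer* if all its minors have integer polyhedra. Ideal matrices are examples, because these polyhedra are faces of set-covering polyhedra of minors. We call $\mathcal A$ *minimal noninteger* if $P(\mathcal A)$ is noninteger but the polyhedra of all proper minors are integer.

A *clutter* is a family in which no member contains another. An *exact transversal* of a family is a set meeting every member exactly once. The *degree* of an element is the number of members containing it. A family is *$r$-regular* if all its degrees and all the sizes of its members are equal to $r$.

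The *join* of families $\mathcal A_1,\dots,\mathcal A_m$ on disjoint sets $V_1,\dots,V_m$ with union $V$ is
$$\{A\cup(V\setminus V_i): A\in\mathcal A_i,\ i=1,\dots,m\}.$$
The $\mathcal A_i$ are its *factors*, and $m=1$ is allowed. A family is *irreducible* if its *nonincidence graph*, the bipartite graph joining $v$ to $A$ when $v\notin A$, is connected. A *point* is the family $\{\emptyset\}$ on one element. A *line* is the family of all singletons of a set with at least three elements.

The degenerate obstructions of the classical theories are joins. The family $\mathcal H_n^{n-1}$ of all $(n-1)$-subsets is a join of $n$ points. A degenerate projective plane on at least four elements is the join of a point and a line.

The nondegenerate obstructions will be the following. An irreducible clutter $\mathcal A$ is *multipartitionable* if, for some $r\ge2$:

- **(M1)** $\mathcal A=\{A_1,\dots,A_n\}$ is $r$-regular;
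- **(M2)** there are sets $B_1,\dots,B_n$ and positive integers $q_i,d_i$ such that $|A_j\cap B_i|=q_i$ for $j\ne i$, and $|A_i\cap B_i|=q_i+d_i$;
- **(M3)** for every $v$, the set $V\setminus\{v\}$ is partitioned into $r$ exact transversals of $\mathcal A-v$, and whenever $v\in A_i$, the set $B_i\setminus\{v\}$ is the union of $q_i$ of these.

We call $B_i$ the *associate* of $A_i$. Counting incidences, and using $|A_i|=r$, we get
$$r|B_i|=nq_i+d_i,\qquad 1\le d_i\le r-q_i. \tag{1}$$
So $q_i$ determines $d_i$. If all the $q_i$ are equal, (M2) reads $\mathcal A\mathcal B^T=qJ+dI$, with $J$ the all-one and $I$ the identity matrix. This equation was studied by Bridges and Ryser [2].

If all $q_i=1$, we have a Lehman matrix [4]. If all $q_i=r-1$, then $d=1$, and the complements of the $B_i$ satisfy the equation $\mathcal A\overline{\mathcal B}^T=J-I$ of partitionable graphs. In these two cases we call $\mathcal A$ *classical*. Mayhew, Pivotto and Royle [12] treat the two classical equations together.

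Let $C_n^r$ denote the family of the $n$ intervals of length $r$ in $\mathbb Z_n$.

*Example 1.* Consider $C_7^5$, that is, the equations $x_j+\dots+x_{j+4}=1$ for $j\in\mathbb Z_7$. Their only solution is $\frac15\underline1$. Deleting an element makes the system infeasible, and contracting one leaves an interval matrix. So $C_7^5$ is minimal noninteger.

The associate of $A=\{0,1,2,3,4\}$ is $B=\{0,2,4\}$, which meets every other member twice. For $v=0$ the partition in (M3) is $\{1,6\},\{2\},\{3\},\{4\},\{5\}$. If the equation of $A$ is dropped, the polyhedron becomes the segment from $\frac12B$ to $\frac13(\underline1-B)$. Both ends are fractional. Relaxing the equation in either direction therefore gives no integer neighbour, and the classical proofs cannot see this obstruction.

Section 2 states the results. The main theorem is proved in Sections 3 and 4. Section 5 studies the parameters and the new cases, and Section 6 contains comments and the questions left open.

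## 2 Results

**Theorem 1.** *A family is not fully integer if and only if it has a minor which is a join of points, lines and multipartitionable clutters, and which has a member of size at least two.*

We prove a sharper form, in which polyhedra do not occur in the hypothesis. Call a clutter $\mathcal A$ on $n\ge2$ elements *critical* if it has rank $n$ and

> whenever $A\in\mathcal A$, $u\in A$ and $v\notin A$, some exact transversal of $\mathcal A-v$ contains $u$.

Minimal noninteger families are critical (Lemma 1).

**Theorem 2.** *A family on at least two elements is a critical clutter if and only if it is a join of points, lines and multipartitionable clutters. Such a join is minimal noninteger if and only if it has a member of size at least two and each of its multipartitionable factors is minimal noninteger.*

In particular, a minimal noninteger system has exactly as many equations as variables.

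Theorem 2 also applies to inequalities. Let $P^\le=\{x\ge0:A^\le x\le\underline1\}$ and $P^\ge=\{x\ge0:A^\ge x\ge\underline1\}$, where $A^\le,A^\ge$ are 0–1 matrices, and let $P=P^\le\cap P^\ge$. Sebő [15] calls this mixed system minimal noninteger if $P$ is noninteger and, for every $v$, the following two conditions hold:

- $P\cap\{x:x_v=0\}$ is integer;
- there is an integer polyhedron $Q_v$ with $P^v\subseteq Q_v\subseteq (P^\le)^v\cap(P^\ge)^v$, where the superscript $v$ denotes projection along the coordinate $v$.

Minimal imperfect and minimal nonideal matrices are special cases.

**Corollary 1.** *Let $w$ be a fractional vertex of a minimal noninteger mixed system, simple or not. Then the distinct rows tight at $w$ form a critical clutter. Suppose this clutter is multipartitionable, and a 0–1 vector $x$ satisfies $x(A_j)=1$ for all $j\ne i$. Then $x(A_i)>1$ implies $q_i=1$, and $x(A_i)<1$ implies $q_i=r-1$.*

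In a simple system the neighbours of $w$ are integer and provide such a vector for every $i$ [15, Lemma 4]. Thus covering rows have $q_i=1$ and packing rows have $q_i=r-1$. Part (a) below then explains Sebő's mixed odd circuits: the two extremes can occur together only if they coincide.

**Theorem 3.** *Let $\mathcal A$ be multipartitionable.*

*(a) If $q_i=1$ and $q_j=r-1$ for some $i,j$, then $r=2$ and $\mathcal A$ is the edge set of an odd circuit.*

*(b) If $n\equiv-1\pmod r$, then $q_i=d_i=1$ for all $i$.*

*(c) If $r\le4$, then $\mathcal A$ is classical.*

**Corollary 2.** *Suppose that all members of $\mathcal A$ have size at most four, or that all degrees are at most four. Then $\mathcal A$ is fully integer if and only if it has none of the following minors:*

- *a classical multipartitionable clutter;*
- *a degenerate projective plane, or $\mathcal H_n^{n-1}$ with $n\ge3$;*
- *the join of two points and a three-element line, or the join of two three-element lines.*

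By Example 1, the bound four cannot be raised. The next theorem gives two infinite families containing nonclassical obstructions. A *symmetric design* is a regular family on $V$ with $|V|$ members, any two of which have the same number $\lambda$ of common elements.

**Theorem 4.** *Let $2\le r\le n-2$.*

*(a) If $\gcd(n,r)=1$, then $C_n^r$ is multipartitionable and minimal noninteger. Its parameters are $d_i=1$ and $q_i=q$, where $1\le q<r$ and $nq\equiv-1\pmod r$. In particular, every coprime pair $q<r$ occurs.*

*(b) An $r$-regular symmetric design on $n$ elements is critical if and only if it consists of the lines of a projective plane or the hyperplanes of a projective space. It is minimal noninteger if and only if it is the family of hyperplanes of $PG(m,2)$ for some $m\ge2$. In that case $r=2^m-1$, $q_i=2^{m-1}-1$ and $d_i=2^{m-1}$.*

For comparison, only finitely many $C_n^r$ with $r\geq3$ are minimal nonideal [5]. Part (b) places the Fano plane at the start of an infinite sequence of obstructions, all of whose later terms are nonclassical.

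For $n=2r+1$ the two families of Theorem 4 are the only ones.

**Theorem 5.** *A multipartitionable clutter with $n=2r+1$ is isomorphic either to $C_n^r$, the family of maximum cliques of an odd antihole, or to the family of hyperplanes of $PG(m,2)$ for some $m\ge2$.*

## 3 From Polyhedra to Partitions

**Lemma 1.** *Let $n\ge2$, and let $w>0$ be the only real solution of the equations $x(A)=1$, $A\in\mathcal A$. Suppose that for every $v$ there is an integer polyhedron $R_v$ with $w^v\in R_v\subseteq P(\mathcal A-v)$. Then $\mathcal A$ is critical. In particular, minimal noninteger families are critical.*

*Proof.* The rank is $n$ because $w$ is unique, and $\mathcal A$ is a clutter because $w>0$. Let $u\in A$ and $v\notin A$. The coordinate $x_u$ is at most 1 on $R_v$ and is positive at $w^v$. So it is positive at an integer point of $R_v$. The support of this point is an exact transversal of $\mathcal A-v$ containing $u$.

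Now let $\mathcal A$ be minimal noninteger, with a fractional vertex $w$. Clearly $n\ge2$. If $w_v=0$, then deleting $v$ would leave a noninteger polyhedron. So $w>0$, and being a vertex, $w$ is the only solution of the equations. Take $R_v=P(\mathcal A-v)$. ∎

The double count in the next proof is the de Bruijn–Erdős argument, as used by Seymour [16] and Sebő [15, Lemma 2]. What we need from it is part (c), which will replace the neighbours of the fractional vertex.

**Lemma 2.** *Let $\mathcal A$ be critical.*

*(a) $\mathcal A$ has exactly $n$ members.*

*(b) Every element is avoided by some member, and $\deg(v)=|A|$ whenever $v\notin A$.*

*(c) For every $v$, the set $V\setminus\{v\}$ is partitioned into $\deg(v)$ exact transversals of $\mathcal A-v$, called the* $v$-classes. *A vector has the same sum on all members of $\mathcal A-v$ if and only if it is constant on each $v$-class.*

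*Proof.* Choose a set $\mathcal A'$ of $n$ linearly independent members, and let $\deg'$ denote degrees in $\mathcal A'$. Let $W_v$ be the space of vectors in $\mathbb R^{V\setminus\{v\}}$ having the same sum on all members of $\mathcal A'-v$.

Let $v\notin A\in\mathcal A'$. Since $\mathcal A'-v$ consists of $n-\deg'(v)\ge1$ independent vectors, $\dim W_v=\deg'(v)$. For each $a\in A$ choose an exact transversal $X_a\ni a$ of $\mathcal A-v$. These vectors lie in $W_v$, and their restrictions to $A$ are the unit vectors. Hence $|A|\le\deg'(v)$.

No member equals $V$, because $\mathcal A$ is a clutter with at least two members. Therefore
$$n=\sum_{A\in\mathcal A'}\sum_{v\notin A}\frac1{n-|A|}\ \le\ \sum_{v\in V}\ \sum_{A\in\mathcal A'-v}\frac1{n-\deg'(v)}\ \le\ n.$$
Equality holds throughout, which proves (b) for $\mathcal A'$. Moreover, the $X_a$ form a basis of $W_v$, and restriction to any member of $\mathcal A'-v$ is an isomorphism from $W_v$.

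To prove (a), write a member $C\in\mathcal A$ as $\sum_{A\in\mathcal A'}y_AA$, and let $v\notin C$. A vector of $\mathbb R^{V\setminus\{v\}}$ orthogonal to $\mathcal A'-v$ has the form $\sum\lambda_aX_a$ with $\sum\lambda_a=0$. It is therefore orthogonal to $C$. So $C$ is spanned by $\mathcal A'-v$, that is, $y_A=0$ whenever $v\in A$. As this holds for all $v\notin C$, every $A$ with $y_A\ne0$ is contained in $C$. Since $\mathcal A$ is a clutter, $C\in\mathcal A'$.

To prove (c), fix $v$, $A$ and the $X_a$. For any $C\in\mathcal A-v$, the restrictions of the $X_a$ to $C$ are unit vectors and form a basis of $\mathbb R^C$. So each element of $C$ lies in exactly one $X_a$. Finally, every $u\ne v$ lies in a member of $\mathcal A-v$, for otherwise $e_u$ would be a nonzero vector of $W_v$ vanishing on $A$. Thus the $X_a$ partition $V\setminus\{v\}$, and they span $W_v$. ∎

We record a consequence of (c).

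> $(*)$ If a vector has the same sum on all members of $\mathcal A-v$, and all its coordinates in one of these members are zero, then it is zero on $V\setminus\{v\}$.

**Lemma 3.** *(a) A critical clutter is a join of points, lines and irreducible $r_i$-regular critical clutters with $r_i\ge2$.*

*(b) Let $\mathcal A$, on at least two elements, be a join of points and regular critical clutters. Then $\mathcal A$ is critical, and $P(\mathcal A)$ consists of a single positive vector.*

*Proof.* (a) By Lemma 2(b), the nonincidence graph has no isolated node, and the two ends of each edge have the same degree. So each component is regular, of degree $h_i\geq1$ say. It consists of a set $V_i$ of $n_i$ elements and of $n_i$ members, and these members contain $V\setminus V_i$. Their traces on $V_i$ form an irreducible $r_i$-regular family $\mathcal A_i$, with $r_i=n_i-h_i$, and $\mathcal A$ is the join of the $\mathcal A_i$.

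If $r_i=0$, then $n_i=1$ because the members are distinct, and $\mathcal A_i$ is a point. If $r_i=1$, irreducibility gives $n_i\ge3$, and $\mathcal A_i$ is a line.

Let $r_i\ge2$. If $x\in\mathbb R^{V_i}$ and $\mathcal A_ix=0$, then $x(V_i)=0$ by regularity. So $x$, extended by zeros, is in the kernel of $\mathcal A$, and $x=0$. Next let $A\in\mathcal A_i$, $u\in A$ and $v\in V_i\setminus A$. An exact transversal of $\mathcal A-v$ containing $u$ meets $A\cup(V\setminus V_i)$ only in $u$. It therefore lies in $V_i$ and is an exact transversal of $\mathcal A_i-v$. So $\mathcal A_i$ is critical.

(b) Keep the notation $n_i,h_i$, and put $\tau=\sum n_i/h_i$. Then $\tau>1$. The complements of the members are nonempty, and two of them are either disjoint or different sets of the same size. So $\mathcal A$ is a clutter.

Suppose $\mathcal Ax=0$. Adding up the equations coming from the $i$-th factor gives $n_ix(V)=h_ix(V_i)$. Hence $x(V)=\tau x(V)$, so $x(V)=0$ and $x(V_i)=0$ for all $i$. It follows that the restriction of $x$ to each $V_i$ is in the kernel of $\mathcal A_i$ and has sum zero. Thus $x=0$.

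For $v\in V_i$, the exact transversals of $\mathcal A_i-v$ and the singletons outside $V_i$ are exact transversals of $\mathcal A-v$. So $\mathcal A$ is critical. The solution of the equations is
$$w_v=\frac1{(\tau-1)h_i}\qquad(v\in V_i). \tag{2}$$
∎

## 4 Associates and the Two-Value Lemma

In the next two lemmas, $\mathcal A$ is an irreducible $r$-regular critical clutter with $r\ge2$, and $h=n-r$. The nonincidence graph is connected and $h$-regular, so $h\ge2$.

We will construct the associate of a member $A$ by superimposing the partitions into $v$-classes for all $v\in A$. This requires a connectivity property. It is obvious when $n\ge2r$, because any two of the families $\mathcal A-v$, $v\in A$, then intersect. For dense clutters it needs an argument.

**Lemma 4.** *No member $A$ has a partition into nonempty sets $S,T$ such that every member contains $S$ or $T$.*

*Proof.* Suppose there is such a triple $(A,S,T)$, and choose one with $|S|$ minimum. Let $\mathcal S$ be the set of members not containing $S$, and $\mathcal T$ the set of those not containing $T$. These two sets partition $\mathcal A\setminus\{A\}$. Members of $\mathcal S$ contain $T$, and members of $\mathcal T$ contain $S$.

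For $u\notin A$, let $\mathcal S_u$ and $\mathcal T_u$ consist of the members of $\mathcal S$ and of $\mathcal T$ avoiding $u$. Then
$$|\mathcal S_u|+|\mathcal T_u|=h-1.$$
Put $U=\{u\notin A:\mathcal S_u\ne\emptyset\}$ and $U'=\{u\notin A:\mathcal T_u\ne\emptyset\}$. If $U$ were empty, no edge of the nonincidence graph would leave $S\cup\mathcal S$. So $U\neq\emptyset$, and likewise $U'\neq\emptyset$. Choose $u\in U$ with $|\mathcal S_u|$ minimum.

*Claim.* $\mathcal S_u\subseteq\mathcal S_{u'}$ for all $u'\in U$.

Let $u'\ne u$, and let $a$ be the element of $A$ in the $u$-class of $u'$. If $a\in T$, then every member of $\mathcal S_u$ contains $a$, and so avoids $u'$, as claimed.

Suppose $a\in S$. The same reasoning gives $\mathcal T_u\subseteq\mathcal T_{u'}$, and by the choice of $u$ these two sets are equal. Hence $e_u-e_{u'}$ has sum zero on every member of $\mathcal T\cup\{A\}$. We now find an element $z$ lying in all members of $\mathcal S$, and a member $D$ avoiding $z$, $u$ and $u'$.

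- If $\mathcal T_u\ne\emptyset$, take $D\in\mathcal T_u$ and $z\in T\setminus D$.
- If $\mathcal T_u=\emptyset$, then $|\mathcal S_u|=h-1$, and the choice of $u$ implies $U\cap U'=\emptyset$. Take $D=A$ and $z\in U'$.

In both cases $z\notin U$, so $z\ne u,u'$. Also $\mathcal A-z\subseteq\mathcal T\cup\{A\}$. Thus $e_u-e_{u'}$ contradicts $(*)$ for the element $z$ and the member $D$. The claim is proved.

Take $C\in\mathcal S_u$. By the claim, $C\cap U=\emptyset$. Every member of $\mathcal S$ contains $V\setminus(S\cup U)$, and therefore contains $C\setminus S$. Every other member contains $S$, and therefore contains $C\cap S$.

The set $C\setminus S\supseteq T$ is nonempty. So is $C\cap S$: otherwise $C$ would be contained in all members of $\mathcal S$, and there are at least $h\ge2$ of these. Thus $(C,\,C\cap S,\,C\setminus S)$ is another such triple. Since $C\cap S\ne S$, this contradicts the choice of $S$. ∎

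**Lemma 5 (Two-Value Lemma).** *Each column of $\mathcal A^{-1}$ takes exactly two values, and $\mathcal A$ is multipartitionable.*

*Proof.* Fix $A_i\in\mathcal A$. Let $\Gamma$ be the graph on $V$ in which two elements are adjacent if they lie in the same $v$-class for some $v\in A_i$. We compute in two ways the dimension of the space $Z$ of vectors that are constant on the components of $\Gamma$.

By Lemma 2(c), $x\in Z$ if and only if, for each $v\in A_i$, the vector $x$ has a constant sum $\sigma(v)$ on the members of $\mathcal A-v$. Suppose $\sigma$ is not constant on $A_i$. Let $S$ be one of its level sets and $T=A_i\setminus S$. Then no member avoids both an element of $S$ and an element of $T$, contrary to Lemma 4. So $\sigma$ is constant. Every member other than $A_i$ avoids some element of $A_i$, and hence
$$Z=\{x: x\text{ has the same sum on all members other than }A_i\}.$$
As $\mathcal A$ is nonsingular, $\dim Z=2$. So *$\Gamma$ has exactly two components*. The $i$-th column of $\mathcal A^{-1}$ belongs to $Z$ and is not constant, so it takes exactly two values.

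Each component meets all members other than $A_i$ in the same number of elements. It meets $A_i$ in a different number, since it is not a multiple of $\underline1$. The two differences add up to zero. Let $B_i$ be the component for which the difference $d_i$ is positive, and let $q_i=|A_j\cap B_i|$ for $j\ne i$. Every element lies in a member other than $A_i$, so $q_i\ge1$. This proves (M2).

For $v\in A_i$, the set $B_i\setminus\{v\}$ is a union of $v$-classes by construction. Intersecting it with a member that avoids $v$ shows that there are $q_i$ of these classes. This proves (M3). ∎

Conversely, let $\mathcal A$ be multipartitionable. By (M1) and (M2), the vector
$$g_i=\frac1{d_i}\Bigl(B_i-\frac{q_i}r\,\underline1\Bigr) \tag{3}$$
satisfies $\mathcal Ag_i=e_i$. So $\mathcal A$ is nonsingular, and by (M3) it is critical. The sets in (M3) are the $v$-classes. A set meeting all members other than $A_i$ equally often is spanned by $\underline1$ and $B_i$. We thus have:

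> $(**)$ The only sets meeting all members other than $A_i$ in the same number of elements are $\emptyset$, $V$, $B_i$ and $V\setminus B_i$.

*Proof of Theorem 2.* Lines and multipartitionable clutters are regular and critical. So the first statement follows from Lemmas 3 and 5.

Let $\mathcal A$ be such a join. By Lemma 3(b), $P(\mathcal A)$ is a single positive vector, which is noninteger exactly when some member has size at least two. Assume this is the case. Deleting a nonempty set gives the empty polyhedron, and deletion always preserves integrality. So $\mathcal A$ is minimal noninteger if and only if $P(\mathcal A/K)$ is integer for all $K\ne\emptyset$. The same criterion holds for each multipartitionable factor.

If $K$ meets two of the sets $V_i$, then no member survives the contraction, and $P(\mathcal A/K)$ is an orthant. Let $\emptyset\neq K\subseteq V_i$. Then $\mathcal A/K$ arises from $\mathcal A_i/K$ by adding all-one columns indexed by $V\setminus V_i$. If there are no rows, both polyhedra are orthants.

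Otherwise, recall that a vertex of a polyhedron $P(\cdot)$ is the only point of it whose support lies within the support of that vertex. So the vertices of $P(\mathcal A/K)$ are the unit vectors of the added columns and the vertices of $P(\mathcal A_i/K)$. In all cases, $P(\mathcal A/K)$ is integer if and only if $P(\mathcal A_i/K)$ is. For points and lines the latter always holds. ∎

*Proof of Theorem 1.* A family that is not fully integer has a minimal noninteger minor, to which Lemma 1 and Theorem 2 apply. Conversely, the joins in the statement have noninteger polyhedra by Lemma 3(b). ∎

*Proof of Corollary 1.* Let $\mathcal A$ be the family of rows tight at $w$. The faces $P\cap\{x:x_v=0\}$ are integer, so $w>0$. Hence $w$ is the only solution of the equations of $\mathcal A$, and $n\ge2$.

The inequalities of the members of $\mathcal A-v$ are valid for $Q_v$ and tight at $w^v\in Q_v$. So $R_v=Q_v\cap P(\mathcal A-v)$ is a face of $Q_v$ containing $w^v$, and Lemma 1 applies.

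For the last statement, $(**)$ gives $x=B_i$ if $x(A_i)>1$, and $x=V\setminus B_i$ if $x(A_i)<1$. In the first case $q_i=1$, and in the second $r-q_i=1$. ∎

## 5 The Parameters and the New Cases

In this section $\mathcal A$ is multipartitionable, except in the proofs of Corollary 2 and Theorem 4. By (1) and (3), $g_i$ has no zero coordinate. So $\mathcal A$ is connected: its matrix cannot be permuted into two diagonal blocks.

We also need the sizes of the classes. For a $v$-class $X$, put $\mu(X)=\sum_{A\ni v}|A\cap X|$. Counting incidences gives
$$r|X|=n-r+\mu(X),\qquad \sum_X\mu(X)=r(r-1), \tag{4}$$
where the sum runs over the $r$ different $v$-classes.

**Lemma 6.** *Let $n\equiv1\pmod r$, and put $K_i=V\setminus B_i$. Then $q_i+d_i=r$, and $K_i$ is disjoint from $A_i$ and meets every other member in $d_i$ elements. For every $v$,*
$$\sum_{i:\,v\in A_i}\frac1{d_i}K_i=\underline1-e_v. \tag{5}$$
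*Moreover, if $q_i=1$ for one $i$, then $q_i=1$ for all $i$.*

*Proof.* By (1), $q_i+d_i\equiv0\pmod r$, so $q_i+d_i=r$ and $A_i\subseteq B_i$. This gives the statement about $K_i$, and (3) becomes $g_i=\frac1r\underline1-\frac1{d_i}K_i$. Applying $\mathcal A$ shows that $\sum_{i:v\in A_i}g_i=e_v$, which is (5).

Let $q_i=1$, and let $v\in A_i\cap A_j$ with $j\ne i$. The set $A_i\setminus\{v\}$ lies in the single $v$-class $B_i\setminus\{v\}$. The set $B_j$ consists of $v$ and some $v$-classes. So $q_j=|A_i\cap B_j|$ is 1 or $r$. Since $q_j<r$, it is 1. The statement follows by connectedness. ∎

*Proof of Theorem 3.* (a) If $q_j=r-1$, then (1) gives $d_j=1$ and $n\equiv1\pmod r$. By Lemma 6 we have $q_j=1$, so $r=2$. A connected 2-regular graph with a nonsingular incidence matrix is an odd circuit.

(b) Fix $v$. By (4), every $v$-class has $\mu(X)=1+rt_X$ with an integer $t_X\ge0$, and $\sum_X t_X=r-2$. So at least two $v$-classes have $\mu(X)=1$.

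For such a class, $X\cup\{v\}$ meets one member $A_i\ni v$ twice and all other members once. By $(**)$ it equals $B_i$, and $q_i=d_i=1$. Different classes give different indices $i$. Hence there are at least $2n$ pairs $(v,i)$ with $q_i=d_i=1$ and $v\in A_i\cap B_i$. An index occurs in at most two such pairs, so all $n$ indices occur.

(c) For $r=2$ there is nothing to prove, and for $r=3$ we use (a). Let $r=4$. By (1), $n\not\equiv0\pmod4$, and $n\equiv2\pmod 4$ forces $q_i=1$ for all $i$. The case $n\equiv3\pmod 4$ is covered by (b).

Let $n\equiv1\pmod 4$. By Lemma 6 we may assume that $d_i\in\{1,2\}$ for all $i$. We must show that $\mathcal D=\{A_i:d_i=2\}$ is empty.

Fix $v$. If $v\in A_i$, then $K_i$ is a union of $d_i$ of the four $v$-classes. By (5), each class lies in either none or exactly two of the sets $K_i$ with $v\in A_i\in\mathcal D$. So these sets are the edges of a 2-regular multigraph on some of the four classes. The $K_i$ are linearly independent, because $\mathcal AK_i=d_i(\underline1-e_i)$. Hence this multigraph has no even circuit, and it is empty or a triangle.

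Thus every element lies in either no member or three members of $\mathcal D$. It follows that $\sum_{A\in\mathcal D}|A\cap X|$ is divisible by 3 for every set $X$. For $X=V$ this sum is $4|\mathcal D|$. For $X=K_i$ with $A_i\in\mathcal D$ it is $2(|\mathcal D|-1)$. These two numbers cannot both be divisible by 3, so $\mathcal D=\emptyset$. ∎

*Proof of Corollary 2.* The listed minors are noninteger by Theorem 1. Conversely, both bounds are inherited by minors, and for critical clutters they are equivalent by Lemma 2(b). So consider a minimal noninteger minor whose members have size at most four. If it has a single factor, Theorem 3(c) applies.

Suppose it has several factors. A multipartitionable clutter has $n\ge r+2$, and $(n,r)=(4,2)$ contradicts (1). So it has at least five elements, and it cannot be one of the factors, since its ground set would lie in a member. If some factor is a point, the minor has at most five elements. It is then a join of points, or of one point and a line, or of two points and a three-element line. If all factors are lines, there are two of them, each with three elements. ∎

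*Proof of Theorem 4.* (a) The equations of $C_n^r$ imply $x_j=x_{j+r}$ for all $j$, so their only solution is $\frac1r\underline1$. Contracting an element leaves an interval matrix, which is totally unimodular. Thus $C_n^r$ is minimal noninteger. It is irreducible, because the complements of its members are the intervals of length $n-r\ge2$. By Theorem 2 it is multipartitionable.

Put $s=(nq+1)/r<n$ and $B=\{0,r,\dots,(s-1)r\}\subseteq\mathbb Z_n$. The member starting at $j$ contains $kr$ exactly when $j\in\{kr-r+1,\dots,kr\}$. For $k=0,\dots,s-1$ these intervals are laid end to end and have total length $nq+1$. So $B$ meets one member $q+1$ times and all the others $q$ times. By $(**)$, the translates of $B$ are the associates.

(b) A symmetric design $\mathcal A$ satisfies $\mathcal A\mathcal A^T=\lambda J+(r-\lambda)I$ with $1\le\lambda<r$, so it is nonsingular. It is irreducible, since any two complements of members meet. In a projective plane or space, the lines through $v$, with $v$ removed, are exact transversals of $\mathcal A-v$. So these designs are critical, and $B_i=A_i$ by $(**)$.

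Conversely, suppose the design is critical. If $\lambda=1$, it is a projective plane. For $\lambda\ge2$ we use the theorem of Dembowski and Wagner [6]: *a symmetric design with $\lambda\geq2$ and $r\le n-2$ is the family of hyperplanes of a projective space, provided that for all $u\ne v$ the intersection of the members containing $u$ and $v$ meets every member.*

Let $X$ be the $v$-class of $u$. A member $A$ containing $u$ and $v$ meets every member of $\mathcal A-v$ in $\lambda$ elements, so $X\subseteq A$ by Lemma 2(c). The intersection in question therefore contains $X\cup\{v\}$, which meets every member.

It remains to decide minimality. Let $k$ be the order of the plane or space, so that $r=k\lambda+1$.

Suppose $k\ge3$. Take three members, none of which contains the intersection of the other two. Any further member has at most $3\lambda<r$ elements in their union. So contracting everything outside the union leaves only these three members. For each pair of them keep one element lying in that pair but not in the third member, and delete the rest. The result is a triangle, which is a proper noninteger minor.

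Suppose $k=2$. Then $V=\mathbb F_2^{m+1}\setminus\{0\}$, and the members are the zero sets of the nonzero linear forms $\varphi$. Contract a nonempty set $K$. The surviving forms are those equal to 1 on $K$. They form an affine space $\Phi$, which we may assume to be nonempty.

The column of an element $u$ is the function $(1+\chi_u)/2$ on $\Phi$, where $\chi_u(\varphi)=(-1)^{\varphi(u)}$. Up to sign, the $\chi_u$ are characters of a translate of $\Phi$. So any two of them are equal, opposite or orthogonal, and the nonconstant ones are orthogonal to the constants.

Let $x$ be a vertex of $P(\mathcal A/K)$. Some $u$ in its support has a nonzero column. If this column is all-one, then $e_u$ is a solution, so $x=e_u$. Otherwise $\chi_u$ is nonconstant. Taking the scalar product of the equations with $\chi_u$ shows that the support of $x$ contains an element $u'$ with $\chi_{u'}=-\chi_u$. Then $e_u+e_{u'}$ is a solution, so $x=e_u+e_{u'}$. Hence all proper minors are integer. ∎

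*Proof of Theorem 5.* Lemma 6 applies. Counting incidences gives $r|K_i|=(n-1)d_i$, so $|K_i|=2d_i$. By (4), every $v$-class has at least two elements. There are $r$ classes on $2r$ elements, so all of them are pairs. Let $\Sigma$ be the graph on $V$ in which two elements are adjacent if they lie in a common $K_i$.

Fix $u$. Put $M=\{i:u\in K_i\}$ and $t=|M|$, and give the index $i$ the weight $1/d_i$. For $v\ne u$ define
$$L(v)=\{i\in M:v\in A_i\},\qquad M(v)=\{i\in M:v\in K_i\}.$$
The neighbours of $u$ in $\Sigma$ are the elements $v$ with $M(v)\neq\emptyset$.

By (5), each $L(v)$ has weight 1. The members $A_i$ with $i\in M$ avoid $u$, so $L(v)$ and $L(v')$ are complementary in $M$ whenever $\{v,v'\}$ is a $u$-class. In particular, $M$ has weight 2. As $M(x)$ is disjoint from $L(x)$, it has weight at most 1.

Let $\{u,x\}$ be a $v$-class. For $i\in L(v)$, the set $K_i$ is a union of $v$-classes, so $L(v)\subseteq M(x)$. Comparing weights gives $L(v)=M(x)$. In particular, every class is an edge of $\Sigma$.

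*Claim 1.* The element $u$ has exactly $2t-2$ neighbours $x$, their sets $M(x)$ are distinct and form $t-1$ complementary pairs, and $d_i=t/2$ for all $i\in M$.

The rows $A_i$, $i\in M$, are independent, so the sets $L(v)$ span $\mathbb R^M$. They come in complementary pairs, and $p$ such pairs span a space of dimension at most $p+1$. So there are at least $2t-2$ distinct sets $L(v)$. Each has weight 1 and equals some $M(x)$. On the other hand, the total weight of all the sets $M(x)$ is
$$\sum_{i\in M}\frac{2d_i-1}{d_i}=2t-2.$$
This proves the first two assertions. Each $i\in M$ therefore lies in exactly $t-1$ of the sets $M(x)$, which means that $2d_i-1=t-1$.

*Claim 2.* $\Sigma$ is connected.

The incidence vector of a component is constant on all classes, so it has a constant sum on each family $\mathcal A-v$. These families cover $\mathcal A$. Any two of them intersect, since each contains $r+1$ of the $2r+1$ members. So the vector has the same sum on all members, and it is a multiple of $\underline1$.

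By the two claims, all the $d_i$ have a common value $d$, and $\Sigma$ is regular of degree $4d-2$.

If $d=1$, then $\Sigma$ is a circuit of length $n$ whose edges are the $K_i$. The set $A_i$ misses the edge $K_i$ and meets every other edge once. So $\mathcal A$ is the family of maximum stable sets of an odd circuit, which is isomorphic to $C_n^r$.

Let $d\ge2$. Two $d$-subsets of a $2d$-set intersect unless they are complementary. By Claim 1, the neighbourhood $N(u)$ of any $u$ therefore induces a complete graph minus a matching, on at least six nodes. In particular, $N(u)$ is connected. By regularity, each $x\in N(u)$ has at most one neighbour outside $N(u)\cup\{u\}$.

Suppose some $y$ is at distance two from $u$, and let $x$ be a common neighbour. Then $u$ is the only neighbour of $x$ outside $N(y)\cup\{y\}$. So every neighbour of $x$ in $N(u)$ is also a common neighbour of $u$ and $y$. Since $N(u)$ is connected, it follows that $N(y)=N(u)$. No edge leaves $N(u)\cup\{u,y\}$, so $n=4d$. This is impossible, as $n$ is odd.

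Hence $\Sigma$ is complete, $n=4d-1$ and $r=2d-1$. Then $|K_i|=n-r$, so $B_i=A_i$. Thus $\mathcal A$ is a critical symmetric design with $\lambda=r-d=d-1$. By Theorem 4(b) it is a projective plane or space, and its order is $(r-1)/\lambda=2$. ∎

## 6 Comments

### 6.1 Further Examples

In the theorems of Padberg and Lehman, the fractional vertex has at most two distinct coordinates. For equations there is no such bound. By Theorem 2, the join of lines of sizes $3,4,\dots,m+2$ is minimal noninteger for $m\ge2$. By (2), its vertex has $m$ distinct coordinates.

Corollary 1 describes only the tight rows. For inequalities further rows can be present, also when the tight rows form a mixed odd circuit. Take the packing rows $12,23,34,45$ and the covering rows $15,234$. The vector $\frac12\underline1$ is a vertex. Removing any column leaves a totally unimodular matrix, so the system is minimal noninteger, although $234$ is not an edge of the circuit. For equations no such extra rows exist.

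Contracting one element of the hyperplane family of $PG(m,2)$ gives the cuboid of the cocycle space of a binary projective geometry. These cuboids play a different role in the work of Abdi, Cornuéjols and Superdock [1] on clean tangled clutters. A different notion of minimality for equations, namely minimal infeasibility with a balanced matrix, was studied by Conforti, Di Summa and Zambelli [3].

### 6.2 Recognition, and What Remains Open

The definition of a critical clutter asks for exact transversals, which are hard to find in general. Nevertheless criticality can be tested in polynomial time. After checking the clutter property and the rank, compute for each $v$ the space of vectors having a constant sum on $\mathcal A-v$. Group together the elements other than $v$ on which all these vectors agree. By Lemma 2, the clutter is critical if and only if every group is an exact transversal of $\mathcal A-v$, for every $v$.

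Like the theorems of Lehman and Sebő, Theorem 2 gives the structure of the obstructions but not an explicit list. We leave two questions open.

1. Are all the $q_i$ of a multipartitionable clutter equal? We have proved this for $r\le4$, for $n\equiv-1\pmod r$ and for $n=2r+1$.
2. Is every nonclassical multipartitionable clutter a circulant $C_n^r$ or the family of hyperplanes of a projective space? We know of no other example. Theorems 4 and 5 answer the question for symmetric designs and for $n=2r+1$.
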